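# The Best Hoeffding Bound for Unbiased Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling with unequal support (Thomas and Brunskill, 2017) narrows Hoeffding confidence intervals while remaining conditionally unbiased. We determine how far any such improvement can go. For every pair of target and sampling densities, every sample size $n$, and every $p\ge2$, we find the least worst-case $L^p$ error of a conditionally unbiased estimator, up to a universal constant. It is the least error of an unrestricted estimator plus the $L^p$ norm of the largest sampled weight divided by $n$. A single exactly unbiased estimator with no tuning parameter attains all of these bounds. If the weights have second moment $s$ and are at most $M$, it satisfies Hoeffding's lemma with variance proxy $O(s/n+M^2/n^2)$, which can be smaller than that of the unequal-support estimator by a factor of order $n/\ln n$. We conclude with the leading constants. The optimal proxy is asymptotically $s/(4n)$ when $s$ is known exactly, and about four times larger when only a large upper bound on $s$ is known.

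## Introduction

Many learning problems require the mean of an outcome under a target distribution, when the data come from a different sampling distribution. In off-policy evaluation, for example, a proposed treatment policy is judged from records of the current one. Two properties are then valuable. The estimate should be unbiased, so that errors cancel when many estimates are averaged. It should also concentrate, so that it supports narrow confidence intervals.

Ordinary importance sampling (IS) is unbiased, but its Hoeffding bound is governed by the largest possible importance weight. Thomas and Brunskill (2017) improved this bound when the two distributions have different supports. Their estimator, US, is unbiased given that some sample lies in the support of the target. This raises the question that we answer: *what is the best concentration available to any estimator that is unbiased in this sense?*

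Later work obtained tails governed by the second moment of the weights, but gave up unbiasedness. Metelli et al. (2021) and Sakhi et al. (2024) shrink the weights by an amount that depends on the confidence level, and Kuzborskij et al. (2021) bound the error of weighted importance sampling. The robust mean estimators of Catoni (2012) and Devroye et al. (2016) are also biased. Known minimax results concern squared error (Wang et al., 2017; Ma et al., 2022) or sample complexity (Block and Shetty, 2026), and do not impose unbiasedness. For unbiased estimation, the benchmark is Bernstein's inequality for IS. Its range term is of order $M\ln(1/\delta)/n$ at confidence level $1-\delta$.

We remove the factor $\ln(1/\delta)$ from this term, replace $M$ by the largest weight in the sample, and prove that what remains is unavoidable. The ingredients of our estimator have precedents. Shrinking weights harmonically until they average to one comes from empirical likelihood (Owen, 2001; Karampatziakis et al., 2020). Fitting a control variate on held-out samples is a standard way to avoid bias (Avramidis and Wilson, 1993; Mnih and Rezende, 2016; Jeunen and Gupta, 2026). Our contribution is to write the shrinkage as a control variate that is stable enough to be held out at a small, deterministically bounded cost, and to prove matching lower bounds.

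## Problem Setting and Hoeffding Constants

Let $f$ and $g$ be the target and sampling densities on $\mathbb R^d$, with supports $F\subseteq G$. We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$, where $X\sim g$. The outcome $Y\in[0,1]$ has an unknown conditional distribution given $X$, which we call the *outcome law*. This covers a deterministic evaluation function, $Y=h(X)$, as well as noisy returns like those in Thomas and Brunskill's diabetes study. Define

$$W:=\frac{f(X)}{g(X)},\qquad \theta:=\mathbf E[WY],\qquad s:=\mathbf E[W^2],\qquad W_*:=\max_{i\le n}W_i .$$

Then $\mathbf E[W]=1$, and $\theta$ is the mean outcome under the target. Let $M$ be an upper bound on $W$. Both $s$ and $M$ may be infinite.

With a constant control variate $t$, the IS estimator is $\frac1n\sum_i[t+W_i(Y_i-t)]$. For a set $C$ with $F\subseteq C\subseteq G$, let $c:=\Pr(X\in C)$ and let $k$ be the number of samples in $C$. When $k>0$, the US estimator is $\frac ck\sum_iW_iY_i$.

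We allow estimators to be randomized and to decline to answer. An estimator $T$ that answers on an event $\mathcal A$ is *conditionally unbiased* if, for every outcome law,

$$\Pr(\mathcal A)\ge\tfrac12\qquad\text{and}\qquad \mathbf E[T\mid\mathcal A]=\theta .$$

Both $T$ and $\mathcal A$ may depend on the data and on $f$ and $g$ in any way. This class contains every unbiased estimator, and it contains US whenever $\Pr(k>0)\ge1/2$.

The *Hoeffding constant* $V(T)$, or variance proxy, is the least $V\in[0,\infty]$ such that

$$\mathbf E\,e^{\lambda(T-\theta)}\le e^{\lambda^2V/2}\quad\text{for all }\lambda\in\mathbb R. \tag{1}$$

This is the conclusion of Hoeffding's lemma (Hoeffding, 1963). It bounds each tail of $T-\theta$ beyond $\varepsilon$ by $e^{-\varepsilon^2/(2V)}$, and the constants add over sums of independent estimates. Letting $\lambda\to0$ shows that a finite $V(T)$ forces $T$ to be unbiased, with variance at most $V(T)$. For an estimator that may decline, (1) is read conditionally on $\mathcal A$.

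## An Illustrative Example

Let $n\ge2$ and let $g$ be uniform on $[0,1]$. Let $f=\sqrt n$ on $[0,1/n]$ and $f=\sqrt n/(\sqrt n+1)$ on $(1/n,1]$. Then $s\le2$ and $M=\sqrt n$, so IS has variance at most $2/n$. Nothing can be pruned, and so US equals IS with $t=0$.

Take $Y\equiv1$. With probability $n^{-n}$ all samples land in $[0,1/n]$, and the error is then $\sqrt n-1$. Hence

$$V(\mathrm{US})\ge\frac{(\sqrt n-1)^2}{2n\ln n}\sim\frac1{2\ln n}. \tag{2}$$

With any other constant control variate, one of $Y\equiv0$ and $Y\equiv1$ gives at least a quarter of this bound. The difficulty is that every further sample in the spike adds the same amount to the error, even after the weights have clearly exceeded their expected total, $n$.

## Budgeted Importance Sampling

We treat $n$ as a budget for the weights. For $I\subseteq\{1,\dots,n\}$, let $\beta_I$ be the least $\beta\ge0$ such that

$$\sum_{j\in I}\frac{W_j}{1+\beta W_j}\le n .$$

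Define a control variate by

$$t_I:=\sum_{j\in I}\frac{W_j^2\,Y_j}{1+\beta_IW_j}\Big/\sum_{j\in I}\frac{W_j^2}{1+\beta_IW_j},$$

with $t_I:=1/2$ if the denominator is zero. The subscript $-i$ refers to the set of all indices except $i$, and no subscript refers to the full set. *Budgeted importance sampling* is

$$\mathrm{BIS}:=\frac1n\sum_{i=1}^n\big[t_{-i}+W_i(Y_i-t_{-i})\big]. \tag{3}$$

It uses only the pairs $(W_i,Y_i)$, and requires solving at most $n$ monotone scalar equations. It does not need $c$, $s$, $M$, or a confidence level.

When $s<\infty$ is known exactly, we can budget the squared weights instead. Fix $\eta\in(0,1]$ and let

$$u_i:=W_i^2/s,\qquad y_i:=W_i(2Y_i-1)/\sqrt s .$$

Let $\alpha_I$ be the least $\alpha\ge0$ such that $\sum_{j\in I}u_j/(1+\alpha u_j)\le(1+\eta)n$, and let

$$N_I:=\sum_{j\in I}\frac{\alpha_Iu_j\,y_j}{1+\alpha_Iu_j},\qquad S_I:=\max\Big\{\sum_{j\in I}u_j-n,\ \eta n\Big\},\qquad b_I:=\frac{N_I}{S_I}.$$

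The *quadratically budgeted* estimator is

$$\mathrm{QIS}_\eta:=\frac12+\frac{\sqrt s}{2n}\sum_{i=1}^n\big[y_i-(u_i-1)\,b_{-i}\big]. \tag{4}$$

## Theoretical Analysis of BIS

We state the results here and prove them in the supplemental document. The first theorem relates BIS to US. The second gives confidence intervals.

**Theorem 1.** *BIS and $\mathrm{QIS}_\eta$ are unbiased. If $f$ is $g$ conditioned on $C$, then $\mathrm{BIS}=\mathrm{US}$ whenever $k\ge2$.*

**Theorem 2.** *For every $x>0$,*

$$\Pr\Big(|\mathrm{BIS}-\theta|>\tfrac52\sqrt{\tfrac{sx}n}+\tfrac{2\max\{W_*,1\}}n\Big)\le4e^{-x},$$

$$\Pr\Big(|\mathrm{BIS}-\theta|>\sqrt{\tfrac{2sx}n}+\tfrac{2\max\{W_*,1\}}n\Big)\le2e(x+2)e^{-x}.$$

Table 1 compares these bounds with earlier ones. Notice that $s\le cM^2$, with equality when $W=M$ throughout $C$. So, the gain that US obtains from unequal support is already reflected in $s$.

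| Estimator | Unbiased | Must know | Confidence radius |
|---|---|---|---|
| IS (Hoeffding) | Yes | nothing | $M\sqrt{x/(2n)}$ |
| IS (Bernstein) | Yes | nothing | $\sqrt{2sx/n}+Mx/(3n)$ |
| US | Given $k>0$ | $c$ | $cM\sqrt{x/(2k)}$ |
| Shrunken weights (Metelli et al.; Sakhi et al.) | No | $x$ and a bound $s$ | $O(\sqrt{sx/n})$ |
| BIS (Theorem 2) | Yes | nothing | $\frac52\sqrt{sx/n}+2M/n$ |
| $\mathrm{QIS}_\eta$ (Theorem 4) | Yes | $s$ exactly | $\sqrt{(1+\eta/3+o(1))\,sx/(2n)}$ |

Table 1: Radii with failure probability at most $4e^{-x}$. The third column lists what is needed, beyond the data, to compute the estimate. The $o(1)$ term vanishes as $M^2/(ns)\to0$, uniformly in $x$.

Our main result is that BIS cannot be improved by more than a constant factor, for any $f$, $g$, and $n$. Define

$$\omega(a):=\sup\big\{\mathbf E[W\phi(X)]:\ 0\le\phi\le1,\ \mathbf E[\phi(X)^2]\le a\big\},\qquad \Phi_p:=\omega\Big(\frac pn\Big)+\frac{\|W_*\|_p}n .$$

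The function $\omega$ is a modulus of continuity in the sense of Donoho and Liu (1991). By the Cauchy–Schwarz inequality, $\omega(a)\le\sqrt{sa}$.

**Theorem 3.** *Fix any $f$, $g$, $n\ge1$, and $p\in[2,\infty)$. For every outcome law,*

$$\|\mathrm{BIS}-\theta\|_p\le4\,\Phi_p .$$

*Conversely, every conditionally unbiased estimator satisfies*

$$\sup_{\text{outcome laws}}\big\|(T-\theta)\mathbf 1_{\mathcal A}\big\|_p\ge\frac{\Phi_p}{140}.$$

The proof also shows that $\omega(p/n)$ is, up to constants, the least worst-case error when bias is allowed. The term $\|W_*\|_p/n$ is therefore the price of unbiasedness. Full knowledge of $f$ and $g$ does not avoid this price, and neither does declining to answer half of the time.

Write $\|U\|_{\psi_2}:=\sup_{p\ge2}\|U\|_p/\sqrt p$.

**Corollary 1.** *For any $f$, $g$, and $n$, the least worst-case Hoeffding constant of a conditionally unbiased estimator is, up to universal constant factors,*

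$$\frac sn+\frac{\|W_*\|_{\psi_2}^2}{n^2},$$

*and BIS attains it. In particular, $V(\mathrm{BIS})=O(s/n+M^2/n^2)$, and a finite worst-case constant is possible if and only if $W$ is sub-Gaussian.*

Next we consider the leading constant when the first term dominates.

**Theorem 4.** *Along any sequence of problems with $M^2/(ns)\to0$, and for fixed $\eta$,*

$$\limsup\frac{n\,V(\mathrm{BIS})}s\le1\qquad\text{and}\qquad\limsup\frac{n\,V(\mathrm{QIS}_\eta)}s\le\frac{1+\eta/3}4 .$$

Hoeffding's lemma gives the constant $1/(4m)$ for the mean of $m$ outcomes sampled under the target. Thus, as $\eta\to0$, $\mathrm{QIS}_\eta$ recovers that lemma with $m$ equal to the effective sample size, $n/s$.

The factor of four between the two estimators is real. For $1<\bar s\le M<\infty$, consider the laws of $(W,Y)$ on $[0,M]\times[0,1]$ with $\mathbf E[W]=1$. Consider estimators that know $\bar s$ and $M$, see only the pairs $(W_i,Y_i)$, and always answer. Let $V_=(n,\bar s,M)$ be their least worst-case Hoeffding constant over the laws with $s=\bar s$. Define $V_\le(n,\bar s,M)$ in the same way over the laws with $s\le\bar s$.

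**Theorem 5.** *For all $1<\bar s\le M<\infty$,*

$$\lim_{n\to\infty}n\,V_=(n,\bar s,M)=\frac{\bar s}4\qquad\text{and}\qquad\limsup_{n\to\infty}n\,V_\le(n,\bar s,M)\le\bar s .$$

*Moreover,*

$$\liminf_{M\to\infty}\ \inf_{n\ge1}\ n\,V_\le(n,\bar s,M)\ge\bar s-1 .$$

US improves on IS by using one exactly known number, $c$. Theorem 5 identifies $s$ as its general counterpart (when $W$ is constant on $C$, $s=1/c$). Knowing $s$ is asymptotically as good as knowing $f$ and $g$ entirely, because the lower bound $s/(4n)$ holds even then (Property 3). An upper bound on $s$ is not a substitute: for large $\bar s$ and $M$, it leaves confidence intervals from (1) that are twice as wide.

### Application to Illustrative Example

In the example, $s\le2$ and $M^2=n$. Corollary 1 gives $V(\mathrm{BIS})=O(1/n)$ for every outcome law. This is the same order as if we had sampled from the target. By (2), it improves on US by a factor of order at least $n/\ln n$. The comparison is with the true Hoeffding constant of US, and so no sharper analysis of US can close the gap.

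## Conclusion and Future Work

We have characterized the concentration that is compatible with unbiased or conditionally unbiased importance sampling. Unbiasedness costs the largest sampled weight divided by $n$, and a leave-one-out control variate achieves this cost without tuning. We have not optimized the constants in Theorem 3, and Theorem 5 leaves a gap between $\bar s-1$ and $\bar s$. Our estimators require normalized weights. An extension to per-decision weights in reinforcement learning remains open.

## References

- Avramidis, A. N. and Wilson, J. R. (1993). A splitting scheme for control variates. *Operations Research Letters* 14.
- Block, A. and Shetty, A. (2026). Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
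- Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22.
- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Jeunen, O. and Gupta, S. (2026). Additive control variates dominate self-normalisation in off-policy evaluation. arXiv:2602.14914.
- Karampatziakis, N., Langford, J., and Mineiro, P. (2020). Empirical likelihood for contextual bandits. *NeurIPS*.
- Kuzborskij, I., Vernade, C., György, A., and Szepesvári, C. (2021). Confident off-policy evaluation and selection through self-normalized importance weighting. *AISTATS*.
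- Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory* 68.
- Metelli, A. M., Russo, A., and Restelli, M. (2021). Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*.
- Mnih, A. and Rezende, D. J. (2016). Variational inference for Monte Carlo objectives. *ICML*.
- Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall.
- Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335.
- Thomas, P. S. and Brunskill, E. (2017). Importance sampling with unequal support. *AAAI*. arXiv:1611.03451.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y.-X., Agarwal, A., and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

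# Supplemental Document

This document proves the results in the order in which they were stated. We write $v_i^\gamma:=W_i/(1+\gamma W_i)$, which is nonincreasing in $\gamma\ge0$, and $v_i:=v_i^\beta$. We always have $\sum_iv_i\le n$, and by continuity equality holds if $\beta>0$. We repeatedly use the inequality

$$e^{z/(1+z)}\le1+z\qquad(z\ge0). \tag{5}$$

*Proof of Theorem 1.* The $i$th term of (3) is $W_iY_i-(W_i-1)t_{-i}$. Since $t_{-i}\in[0,1]$ is independent of $W_i$, this term has mean $\theta$. Likewise, $b_{-i}$ is integrable and independent of $u_i$, while $\mathbf E[u_i]=1$ and $\mathbf E[y_i]=(2\theta-1)/\sqrt s$. So, (4) has mean $\theta$.

Now let $W=\mathbf 1_C(X)/c$ and $k\ge2$. Then US is the mean, $\bar Y$, of the outcomes in $C$, and $t_{-i}$ is the mean of those outcomes with sample $i$ omitted. Thus $t_{-i}=\bar Y$ if $X_i\notin C$, and the remaining $t_{-i}$ sum to $k\bar Y$. It follows that $\sum_iW_i(Y_i-t_{-i})=0$ and $\sum_it_{-i}=n\bar Y$. ∎

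We analyze BIS by comparing it with the biased estimator that does not leave samples out,

$$T_0:=\frac1n\sum_{i=1}^n\big[t+W_i(Y_i-t)\big].$$

**Property 1.** *For every data set,*

$$T_0=\frac1n\sum_iv_iY_i+\Big(1-\frac1n\sum_iv_i\Big)t\in[0,1]\qquad\text{and}\qquad|\mathrm{BIS}-T_0|\le\frac{2\max\{W_*,1\}}n .$$

*Proof.* If all weights are zero, both estimators equal $1/2$. Otherwise let $A:=\sum_jW_jv_j$ and $\pi_j:=W_jv_j/A$, so that $t=\sum_j\pi_jY_j$. Since $W_j-v_j=\beta A\pi_j$, we have $\sum_j(W_j-v_j)(Y_j-t)=0$. This gives the first claim.

Fix $i$. Let $\beta':=\beta_{-i}\le\beta$, $\Delta:=\beta-\beta'$, and $v_j':=v_j^{\beta'}$. Let $r(w):=(1+\beta w)/(1+\beta'w)$. For $0\le w\le W_*$,

$$0\le1-\frac{r(w)}{r(W_*)}=\frac{\Delta(W_*-w)}{(1+\beta'w)(1+\beta W_*)}\le\frac{\Delta W_*}{1+\beta'w}. \tag{6}$$

Set $q_i:=0$, and $q_j:=\pi_jr(W_j)/r(W_*)$ for $j\ne i$. These numbers are proportional to the weights that define $t_{-i}$. So $\sum_jq_j(Y_j-t_{-i})=0$, which also holds if every $q_j$ is zero. Therefore

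$$|t-t_{-i}|=\Big|\sum_j(\pi_j-q_j)(Y_j-t_{-i})\Big|\overset{(a)}\le\pi_i+\frac{W_*}A\sum_{j\ne i}\Delta v_jv_j'\overset{(b)}\le\pi_i+\frac{W_*v_i}A\mathbf 1_{\beta>0}.$$

Here **(a)** follows from (6). For **(b)**, if $\beta=0$ then $\Delta=0$. If $\beta>0$, we use $\Delta v_jv_j'=v_j'-v_j$ and $\sum_{j\ne i}v_j'\le n=\sum_jv_j$.

When $\beta>0$, the bound $(1-W_i)_+v_i\le1/4$ gives

$$\sum_i|W_i-1|\,v_i=A-n+2\sum_i(1-W_i)_+v_i\le A .$$

Finally, $n(\mathrm{BIS}-T_0)=\sum_i(W_i-1)(t-t_{-i})$. By the last two displays, its absolute value is at most $\max_i|W_i-1|+W_*$. ∎

**Property 2.** *For every $x>0$,*

$$\Pr\big(|T_0-\theta|>\tfrac52\,\omega(x/n)\big)\le4e^{-x}\qquad\text{and}\qquad\Pr\big(|T_0-\theta|>\sqrt{2sx/n}\big)\le2e(x+2)e^{-x}.$$

*Proof.* Replacing $Y$ by $Z:=1-Y$ replaces $T_0$ by $1-T_0$. It therefore suffices to prove half of each bound for the event $\mathcal B:=\{T_0>\theta+\varepsilon\}$. Fix $\gamma>0$.

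On $\mathcal B\cap\{\beta\ge\gamma\}$, Property 1 gives $\sum_iv_i^\gamma Y_i\ge nT_0>n(\theta+\varepsilon)$. By (5), $e^{\gamma v^\gamma Y}\le(1+\gamma W)^Y\le1+\gamma WY$, which has mean at most $e^{\gamma\theta}$. Markov's inequality gives

$$\Pr(\mathcal B,\ \beta\ge\gamma)\le e^{-n\gamma\varepsilon}. \tag{7}$$

On $\mathcal B\cap\{\beta\le\gamma\}$, Property 1 gives

$$\sum_iv_i^\gamma Z_i\le n(1-T_0)<n(1-\theta-\varepsilon). \tag{8}$$

*First bound.* Let $a:=x/n$ and $\varepsilon:=\frac52\omega(a)$. If $a\ge\Pr(W>0)$, then $\omega(a)=1$ and $\mathcal B$ is empty. Otherwise, by continuity, we can choose $\gamma$ so that $\phi:=\gamma v^\gamma\in[0,1]$ has $\mathbf E[\phi^2]=a$. Then

$$\mathbf E[W-v^\gamma]=\mathbf E[W\phi]\le\omega(a)\qquad\text{and}\qquad a/\gamma=\mathbf E[v^\gamma\phi]\le\omega(a).$$

The second inequality says that $n\gamma\omega(a)\ge x$, so (7) is at most $e^{-x}$. By the first, (8) implies that $\sum_iv_i^\gamma Z_i<n(\mathbf E[v^\gamma Z]-\frac32\omega(a))$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we have $\mathbf E[e^{-\phi Z}]\le\exp(-\mathbf E[\phi Z]+a/2)$. So, (8) has probability at most $\exp(-\frac32n\gamma\omega(a)+x/2)\le e^{-x}$.

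*Second bound.* Assume $s<\infty$. Let $\varepsilon:=\sqrt{2sx/n}$, $\lambda:=\varepsilon/s$, and $L:=\lceil x\rceil$. By (7), $\Pr(\mathcal B,\beta\ge\lambda/2)\le e^{-x}$.

Split $[0,\lambda/2]$ into $L$ intervals $[\gamma,\gamma']$ of length $\Delta:=\lambda/(2L)$. If $\mathcal B$ occurs and $\beta\in[\gamma,\gamma']$, then $\gamma\sum_iv_i^\gamma\ge\gamma n$, and (8) holds at $\gamma'$. Hence

$$\sum_i\big(\gamma v_i^\gamma-\lambda v_i^{\gamma'}Z_i\big)>n\big(\gamma-\lambda(1-\theta)+\lambda\varepsilon\big).$$

On the other hand,

$$\mathbf E\,e^{\gamma v^\gamma-\lambda v^{\gamma'}Z}\overset{(a)}\le\mathbf E\Big[(1+\gamma W)\Big(1-\lambda v^{\gamma'}Z+\tfrac{\lambda^2}2(v^{\gamma'})^2\Big)\Big]\overset{(b)}\le1+\gamma-\lambda(1-\theta)+\lambda\Delta s+\tfrac{\lambda^2s}2,$$

where **(a)** uses (5), and **(b)** uses $W-\Delta W^2\le(1+\gamma W)v^{\gamma'}\le W$. By Markov's inequality, each interval contributes probability at most

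$$\exp\big(n(-\lambda\varepsilon+\lambda\Delta s+\lambda^2s/2)\big)=e^{-x+x/L}\le e^{1-x}.$$

The total is at most $(1+eL)e^{-x}\le e(x+2)e^{-x}$. ∎

*Proof of Theorem 2.* Combine Properties 1 and 2 with $\omega(a)\le\sqrt{sa}$. ∎

We now prove Theorem 3 in three steps: the upper bound, and then one lower bound for each term of $\Phi_p$.

*Proof of Theorem 3. Step 1.* Rescaling $\phi$ shows that $\omega(ra)\le\sqrt r\,\omega(a)$ for $r\ge1$. Since $\omega$ is nondecreasing, $\omega(x/n)\le\omega(p/n)\sqrt{1+x/p}$. By Property 2, $(T_0-\theta)^2$ is then stochastically dominated by

$$\tfrac{25}4\,\omega(p/n)^2\,\big(1+(\mathcal E+\ln4)/p\big),$$

where $\mathcal E$ is a standard exponential variable. Since $\|\mathcal E\|_{p/2}\le p/2$,

$$\|T_0-\theta\|_p\le\tfrac52\sqrt{\tfrac32+\ln2}\ \omega(p/n)\le4\,\omega(p/n).$$

Also $\|W_*\|_p\ge\mathbf E[W]=1$, so Property 1 gives $\|\mathrm{BIS}-T_0\|_p\le4\|W_*\|_p/n$. This proves the upper bound.

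*Step 2.* Let $D:=(T-\theta)\mathbf 1_{\mathcal A}$, and let $R$ be the supremum of $\|D\|_p$ over outcome laws. Take $0\le\phi\le1$ with $\mathbf E[\phi^2]\le p/n$ and $d:=\frac12\mathbf E[W\phi]>0$.

Let $P$ be the law of the data when $Y$ given $X$ is Bernoulli with mean $1/2$. Let $Q$ be the law when that mean is $(1+\phi(X))/2$. Then $\theta$ is $1/2$ under $P$ and $1/2+d$ under $Q$, and

$$\mathbf E_P\big[(\mathrm dQ/\mathrm dP)^2\big]=(1+\mathbf E[\phi^2])^n. \tag{9}$$

Suppose that $R\le d/4$. Then $Q(|D|>d/2)\le2^{-p}\le1/4$. So, the event $\mathcal G:=\mathcal A\cap\{T\ge(1+d)/2\}$ has $Q(\mathcal G)\ge1/4$. By (9) and Cauchy–Schwarz, $P(\mathcal G)\ge e^{-p}/16$. Hence $R\ge\frac d2P(\mathcal G)^{1/p}\ge d/(8e)$. This conclusion also holds if $R>d/4$. Taking the supremum over $\phi$,

$$\omega(p/n)\le16e\,R\le44R. \tag{10}$$

This step did not use unbiasedness.

*Step 3.* Since $X$ has a density, there are a set $B$ and a number $\tau\ge0$ such that $\Pr(X\in B)=1/(4n)$, $W\ge\tau$ on $B$, and $W\le\tau$ off $B$. Define $m$ by $m^p:=n\,\mathbf E[W^p\mathbf 1_B(X)]$. Then $m^p\ge\tau^p/4$, and so $\tau\le2m$. Since $W_*\le\tau+(\sum_iW_i^p\mathbf 1_B(X_i))^{1/p}$,

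$$\|W_*\|_p\le3m. \tag{11}$$

For $j\in\mathbb Z$, let $B_j:=B\cap\{2^j\le f/g<2^{j+1}\}$. Let $g_j:=\int_{B_j}g$ and $f_j:=\int_{B_j}f\ge2^jg_j$. Let $\mathcal K_j$ be the event that some sample lies in $B_j$, so that $\Pr(\mathcal K_j)\le ng_j\le1/4$.

Fix a finite set $J\subset\mathbb Z$. For $z\in\{0,1\}^J$, consider the deterministic outcome $Y=\sum_{j\in J}z_j\mathbf 1_{B_j}(X)$. Run the estimator on all of these problems with the same $X_i$ and the same internal randomness. Write $D_z$ and $\mathcal A_z$ for the resulting errors and answering events.

Suppose that $z'$ is obtained from $z$ by changing $z_j$ from $0$ to $1$. Outside $\mathcal K_j$ the two data sets are identical, while $\theta$ has increased by $f_j$. Thus $D_z-D_{z'}=f_j\mathbf 1_{\mathcal A_z}$ outside $\mathcal K_j$. Conditional unbiasedness gives $\mathbf E[D_z]=\mathbf E[D_{z'}]=0$, and so

$$\mathbf E\big[(D_{z'}-D_z)\mathbf 1_{\mathcal K_j}\big]=f_j\Pr(\mathcal A_z\setminus\mathcal K_j)\ge f_j/4 .$$

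Now draw $z$ uniformly and independently of everything else. Averaging over the pairs $(z,z')$ gives

$$\mathbf E\big[|D_z|\mathbf 1_{\mathcal K_j}\big]\ge2^jg_j/8\qquad\text{for every }j\in J .$$

Let $\Lambda:=\sum_{j\in J}2^{j(p-1)}\mathbf 1_{\mathcal K_j}$ and $m_J^p:=n\sum_{j\in J}2^{jp}g_j$. Because $p\ge2$, the sum $\Lambda$ is at most twice its largest term. Therefore $\|\Lambda\|_{p/(p-1)}\le2m_J^{p-1}$. By Hölder's inequality,

$$\frac{m_J^p}{8n}\le\mathbf E\big[|D_z|\Lambda\big]\le2R\,m_J^{p-1}.$$

So $m_J\le16nR$. Since $m\le2\sup_Jm_J$, (11) gives $\|W_*\|_p/n\le96R$. Adding (10) gives $\Phi_p\le140R$. ∎

The next property is an instance of the Chapman–Robbins (1951) bound. It does not require $X$ to have a density.

**Property 3.** *If $T$ is unbiased for every outcome law, then its variance is at least $s/(4n)$ when $Y$ is a fair coin independent of $X$.*

*Proof.* Use $P$ and $Q$ from Step 2, with $\phi=\varepsilon\min\{W,K\}$ and $\varepsilon\le1/K$. By (9) and Cauchy–Schwarz,

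$$\tfrac14\mathbf E[W\phi]^2=\mathbf E_P\big[(T-\tfrac12)(\mathrm dQ/\mathrm dP-1)\big]^2\le\operatorname{Var}_P(T)\,\big((1+\mathbf E[\phi^2])^n-1\big).$$

Letting $\varepsilon\to0$ gives $\operatorname{Var}_P(T)\ge\mathbf E[\min\{W,K\}^2]/(4n)$. Now let $K\to\infty$. ∎

*Proof of Corollary 1.* For a mean-zero error $U$, the least constant in (1) is within universal factors of $\|U\|_{\psi_2}^2$ (Vershynin, 2018, Proposition 2.5.2). The $L^p$ error given $\mathcal A$ is at least $\|D\|_p$. By Theorem 3, the square root of the optimal constant is therefore of order $\sup_{p\ge2}\Phi_p/\sqrt p$, and BIS attains this order.

This supremum is at most $\sqrt{s/n}+\|W_*\|_{\psi_2}/n$, and it is at least $\|W_*\|_{\psi_2}/n$. It is also at least a constant times $\sqrt{s/n}$, because Property 3 applied to BIS gives $4\Phi_2\ge\sqrt{s/(4n)}$. ∎

To prove Theorem 4 we must remove the prefactors from our tail bounds. Exact unbiasedness makes this possible.

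**Property 4.** *Let $\kappa>0$, and let $U_1,U_2,\dots$ be mean-zero random variables that satisfy two conditions.*

1. *$U_m-U_m'\to0$ in probability, where $U_m'$ has variance at most $\kappa$ and is a sum of i.i.d. mean-zero terms whose supremum norms tend to zero with $m$.*
2. *For every $\kappa'>\kappa$ there is a $K$ such that $\Pr(|U_m|>u)\le Ke^{-u^2/(2\kappa')}$ for all $u>0$ and all large $m$.*

*Then $\limsup_mV(U_m)\le\kappa$.*

*Proof.* Let $\psi_m(\lambda):=\ln\mathbf E\,e^{\lambda U_m}$. If the claim fails, there is a $\kappa''>\kappa$ such that, along a subsequence, $\psi_m(\lambda_m)>\kappa''\lambda_m^2/2$ for some $\lambda_m\ne0$.

Take $\kappa'\in(\kappa,\kappa'')$. Condition 2, applied with a value between $\kappa$ and $\kappa'$, shows that $\mathbf E\,e^{U_m^2/(2\kappa')}$ is bounded for large $m$. Since $\lambda u\le\kappa'\lambda^2/2+u^2/(2\kappa')$, we get $\psi_m(\lambda)\le\kappa'\lambda^2/2+O(1)$. So, $\lambda_m$ is bounded.

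We have $\psi_m(0)=\psi_m'(0)=0$. Taylor's theorem therefore gives a bounded sequence $\tilde\lambda_m$ with $\psi_m''(\tilde\lambda_m)>\kappa''$. By Condition 1 and Lindeberg's theorem, along a further subsequence $\tilde\lambda_m$ converges and $U_m$ converges in law to $\mathcal N(0,\kappa_0)$, where $0\le\kappa_0\le\kappa$. Condition 2 makes $U_m^je^{\tilde\lambda_mU_m}$ uniformly integrable for $j=0,1,2$. Hence $\psi_m''(\tilde\lambda_m)\to\kappa_0$, a contradiction. ∎

*Proof of Theorem 4.* Let $\xi:=M^2/(ns)\to0$. We apply Property 4 to each estimator.

**BIS.** Let $U:=\sqrt{n/s}\,(\mathrm{BIS}-\theta)$ and $U_0:=\sqrt{n/s}\,(T_0-\theta)$. Property 1 gives $|U-U_0|\le2\sqrt\xi$. The second bound of Property 2 then gives Condition 2 with $\kappa=1$.

For Condition 1, let $t^\circ:=\mathbf E[W^2Y]/s$ and

$$U':=\frac1{\sqrt{ns}}\sum_i\big[t^\circ+W_i(Y_i-t^\circ)-\theta\big].$$

The terms of $U'$ are at most $2\sqrt\xi$ in absolute value. Its variance is at most $\mathbf E[W^2(Y-t^\circ)^2]/s\le1$. Also,

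$$U_0-U'=(t^\circ-t)\cdot\frac1{\sqrt{ns}}\sum_i(W_i-1),$$

and the last factor has second moment at most one. It remains to show that $t-t^\circ\to0$ in probability.

For fixed $\varepsilon>0$ and $\gamma:=\varepsilon/M$, we have $\mathbf E[v^\gamma]\le1-\gamma s/(1+\varepsilon)$ and $\operatorname{Var}(v^\gamma)\le s$. By Chebyshev's inequality,

$$\Pr(\beta M>\varepsilon)=\Pr\Big(\sum_iv_i^\gamma>n\Big)\le\frac{(1+\varepsilon)^2\xi}{\varepsilon^2}\to0 .$$

So, the factors $1+\beta W_j$ in the definition of $t$ tend to one in probability, uniformly in $j$. The sums $\sum_jW_j^2Y_j/(ns)$ and $\sum_jW_j^2/(ns)$ have means $t^\circ$ and $1$, and variances at most $\xi$. Hence $t-t^\circ\to0$ in probability.

**QIS.** Notice that $y_i^2\le u_i\le n\xi$. Let $\mu:=\mathbf E[y_i]$ and $\ell:=(1+\eta)n\le2n$, and let

$$U:=2\sqrt{n/s}\,(\mathrm{QIS}_\eta-\theta)=\frac1{\sqrt n}\sum_i\big[y_i-\mu-(u_i-1)b_{-i}\big].$$

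We verify both conditions with $\kappa=1+\eta/3$. If $\alpha=0$, then every $b_{-i}$ is zero. Chebyshev's inequality gives $\Pr(\alpha>0)=\Pr(\sum_iu_i>\ell)\le\xi/\eta^2$. So, Condition 1 holds with $U':=n^{-1/2}\sum_i(y_i-\mu)$.

For Condition 2, define

$$\rho_j(\gamma):=\frac{u_j}{1+\gamma u_j}\qquad\text{and}\qquad H_I(\gamma):=\sum_{j\in I}\frac{y_j}{1+\gamma u_j}.$$

By (5) and Markov's inequality,

$$\Pr(\alpha>\gamma)=\Pr\Big(\sum_j\rho_j(\gamma)>\ell\Big)\le e^{-\gamma\ell}(1+\gamma)^n\le e^{-\eta n\gamma}. \tag{12}$$

If $\gamma'=\gamma+\Delta\ge\gamma$ and $\sum_{j\in I}\rho_j(\gamma)\le\ell$, then Cauchy–Schwarz gives

$$|H_I(\gamma)-H_I(\gamma')|\le\sum_{j\in I}\frac{\Delta\,u_j^{3/2}}{(1+\gamma u_j)(1+\gamma'u_j)}\le\Big(\Delta\,\ell\sum_{j\in I}\big[\rho_j(\gamma)-\rho_j(\gamma')\big]\Big)^{1/2}. \tag{13}$$

*Effect of leaving one out.* We claim that, once $\xi\le\eta/2$,

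$$\Big|U-\frac{H(\alpha)-n\mu}{\sqrt n}\Big|\le\frac{24\sqrt\xi}{\eta^2}\big(1+\sqrt{n\alpha}\big). \tag{14}$$

The left side is zero if $\alpha=0$, so suppose that $\alpha>0$. Then $S=\sum_i(u_i-1)\ge\eta n$, and so $\sum_i[y_i-(u_i-1)b]=\sum_iy_i-N=H(\alpha)$. The left side of (14) therefore equals $n^{-1/2}|\sum_i(u_i-1)(b-b_{-i})|$, where

$$b-b_{-i}=\frac{(N-N_{-i})-b\,(S-S_{-i})}{S_{-i}}.$$

We bound the pieces separately.

- We have $0\le S-S_{-i}\le n\xi\le S/2$, and $\sum_i|u_i-1|\le S+2n\le3S/\eta$.
- Since $\alpha u^{3/2}/(1+\alpha u)\le\sqrt\alpha\,u$, we have $|b|\le\sqrt\alpha\,(S+n)/S\le2\sqrt\alpha/\eta$.
- Since $\sum_j\rho_j(\alpha)=\ell$, we have $\sum_{j\ne i}[\rho_j(\alpha_{-i})-\rho_j(\alpha)]\le\rho_i(\alpha)\le n\xi$. By (13),
$$|N-N_{-i}|\le|y_i|+|H_{-i}(\alpha_{-i})-H_{-i}(\alpha)|\le\sqrt{n\xi}\,\big(1+\sqrt{2n\alpha}\big).$$

Together these bound the left side of (14) by $\frac6\eta\sqrt\xi\,\big(1+(\sqrt2+2/\eta)\sqrt{n\alpha}\big)$, which proves the claim.

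*Exponential moment.* Round $\alpha$ up to $\hat\gamma:=\lceil n\alpha\rceil/n$. By (13),

$$|H(\alpha)-H(\hat\gamma)|\le\ell/\sqrt n\le2\sqrt n. \tag{15}$$

For $\lambda\in\mathbb R$, let $x_i:=\lambda y_i/(1+\hat\gamma u_i)$. Then $\sum_ix_i^2\le\lambda^2\sum_i\rho_i(\hat\gamma)\le\lambda^2\ell$. Also, by (5),

$$\prod_i(1+\hat\gamma u_i)\ge e^{\alpha\sum_i\rho_i(\alpha)}=e^{\alpha\ell}\ge e^{\hat\gamma\ell-2}.$$

We use the inequality $e^{x-x^2/6}\le1+x+x^2/3$ for real $x$ (Delyon, 2009). It holds because the logarithm of the right side over the left vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Combining these facts,

$$e^{\lambda H(\hat\gamma)}\le e^{2-\hat\gamma\ell+\lambda^2\ell/6}\prod_i(1+\hat\gamma u_i)\,e^{x_i-x_i^2/6}\le e^{2-\hat\gamma\ell+\lambda^2\ell/6}\prod_i\Big(1+\hat\gamma u_i+\lambda y_i+\frac{\lambda^2u_i}3\Big).$$

The last expression is positive when $\hat\gamma$ is replaced by any of the constants $j/n$, $j=0,1,\dots$. We may therefore bound it by its sum over $j$. Taking expectations term by term and using independence,

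$$\mathbf E\,e^{\lambda(H(\hat\gamma)-n\mu)}\le\sum_{j\ge0}e^{2-\eta j}\,e^{\lambda^2(\ell/6+n/3)}=\frac{e^2}{1-e^{-\eta}}\,e^{\kappa n\lambda^2/2}.$$

Thus $\hat U:=(H(\hat\gamma)-n\mu)/\sqrt n$ satisfies $\Pr(|\hat U|>u)\le K_\eta e^{-u^2/(2\kappa)}$, where $K_\eta$ depends only on $\eta$.

By (14) and (15), for small $\xi$ we have $|U|\le|\hat U|+3+24\eta^{-2}\sqrt{\xi n\alpha}$. With (12), for $\varepsilon\in(0,1)$ and $u>0$,

$$\Pr(|U|>u+3)\le K_\eta\,e^{-(1-\varepsilon)^2u^2/(2\kappa)}+e^{-\eta^5\varepsilon^2u^2/(576\,\xi)}.$$

Since $\varepsilon$ is arbitrary and $\xi\to0$, Condition 2 follows. Finally, $V(\mathrm{QIS}_\eta)=\frac s{4n}V(U)$. ∎

*Proof of Theorem 5.* For fixed $M$ we have $M^2/(ns)\le M^2/n\to0$ along every sequence of admissible laws. Theorem 4 therefore holds uniformly over each class. This gives both upper bounds, after letting $\eta\to0$.

The law of $W$ on $\{0,\bar s\}$ with mean one has $s=\bar s$. An estimator with a finite worst-case constant is unbiased on its class, so Property 3 gives $nV_=\ge\bar s/4$.

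For the last claim, fix $a\in(1,\bar s)$. For $\theta\in(0,1)$, let $P_\theta$ be the law of $(W,Y)$ with mass $\theta/M$ at $(M,1)$, mass $(1-\theta)/a$ at $(a,0)$, and the remaining mass at $(0,0)$. Then

$$\mathbf E[W]=1,\qquad\mathbf E[WY]=\theta,\qquad\mathbf E[W^2]=a+(M-a)\theta .$$

So, $P_\theta$ is admissible for $\theta\le\theta_0:=(\bar s-a)/M$.

Let $T$ have worst-case constant $V<\infty$. Then $\mathbf E_\theta[T]=\theta$ for $\theta\in(0,\theta_0]$. The sample space is finite, so $\mathbf E_\theta[T]$ is a polynomial in $\theta$, as in Halmos (1946). Hence $\mathbf E_\theta[T]=\theta$ for *all* $\theta\in(0,1)$, including values that violate the second-moment bound. By a change of measure and Jensen's inequality,

$$\frac{\lambda^2V}2\ge\ln\mathbf E_{\theta_0}e^{\lambda(T-\theta_0)}\ge\lambda(\theta-\theta_0)-n\,\mathrm{KL}(P_\theta\|P_{\theta_0}).$$

Optimizing over $\lambda$ gives, for every $n$,

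$$nV\ge\frac{(\theta-\theta_0)^2}{2\,\mathrm{KL}(P_\theta\|P_{\theta_0})}.$$

Fix $\theta$ and let $M\to\infty$. Then $\theta_0\to0$, and the point $(M,1)$ contributes $(\theta/M)\ln(\theta/\theta_0)\to0$ to the divergence. The divergence therefore tends to that of a Bernoulli law with mean $(1-\theta)/a$ from one with mean $1/a$. As $\theta\to0$, this limit is $(1+o(1))\,\theta^2/(2(a-1))$. Thus $\liminf_{M\to\infty}\inf_nnV_\le\ge a-1$, and letting $a\uparrow\bar s$ completes the proof. ∎
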